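# Constrained Gradient Descent Teaches Wide Sigmoid Networks of Any Depth from Almost Every Start

Claude

*Autonomous unpublished manuscript*

## Abstract

Without hidden units, gradient descent on a well formed error function solves any two-category task that has a solution. Wittner and Denker, who proved this, doubted that anything similar could hold with hidden units. We first give two examples of failure, one of which confirms their doubt for ordinary back-propagation at every width. We then prove a guarantee for tanh and logistic networks of any depth, with all layers trained together and no regularizer. For $n$ training vectors, the hidden layers have non-increasing widths of at least $n$, and the error function is well formed and analytic. The hidden weights move on compact manifolds, on which the matrices above the first layer have full rank. The weights from one generic input line are left untrained; a single fixed random unit supplies such a line for any set of distinct training vectors. For almost every choice of the untrained weights and first-layer weight norms, continuous-time descent from almost every starting point comes to classify every training vector correctly. The proof rests on Ax's transcendence theorem and gives no bound on training time. We extend the result to $N$ categories, using widths of at least $n+N$ and a normalized output layer.

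## The Task and the Network

We are given training vectors $\mathbf v_1,\dots,\mathbf v_n\in\mathbb R^{d+1}$ with labels $c_i=\pm1$. We single out the last input line and write $\mathbf v_i=(\mathbf x_i,\rho_i)$. Let $\Bbbk$ be the subfield of $\mathbb R$ generated by the entries of the $\mathbf x_i$. We assume throughout that the last line is *generic*, meaning that

$$\rho_1,\dots,\rho_n\ \text{ are linearly independent over }\Bbbk. \tag{1}$$

Since $\Bbbk$ is countable, (1) holds for almost every $\rho$, whatever the $\mathbf x_i$ may be.

A task with no generic line, such as parity, can be given one. If the $\mathbf x_i$ are distinct, put $\rho_i:=\tanh(\mathbf r\cdot\mathbf x_i+r_0)$. When the numbers $\mathbf r\cdot\mathbf x_i$ are distinct, the $\rho_i$ have different complex poles as functions of $r_0$. So each of their countably many non-trivial $\Bbbk$-combinations is a non-zero analytic function of $(\mathbf r,r_0)$, and (1) holds for almost every $(\mathbf r,r_0)$.

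Every hidden unit has the same response $g(s)=R(e^s)$, where $R$ is a real rational function without poles on $(0,\infty)$ and $g'>0$. Both tanh and the logistic function qualify. There are $L\ge1$ hidden layers, of widths $m_1\ge\dots\ge m_L=:m$. On input $\mathbf v_i$ they compute

$$z^1_{ij}=\mathbf w_j\cdot\mathbf x_i+\beta_j\rho_i,\qquad \mathbf y_i^\ell=g(\mathbf z_i^\ell),\qquad \mathbf z_i^\ell=U_\ell\,\mathbf y_i^{\ell-1}+\mathbf b_\ell\quad(\ell\ge2). \tag{2}$$

First-layer thresholds can be had by giving $\mathbf x$ a constant coordinate. The output is $\mathbf a\cdot\mathbf y_i^L$, and the *score* of $\mathbf v_i$ is $s_i:=c_i\,\mathbf a\cdot\mathbf y_i^L$. The task is to reach the *solution set* $W$, on which every score is positive.

## A Class of Constrained Descent Rules

We use error functions

$$E=\sum_i h(s_i) \tag{3}$$

that are *well formed* in the sense of Wittner and Denker: $h$ is bounded below, $-h'\ge0$ everywhere, and $-h'\ge\epsilon>0$ on $(-\infty,0]$. We also require $h$ to be real analytic. The entropy error $h(s)=\log(1+e^{-s})$ is an example.

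By an *algebraic manifold* we mean a subset of Euclidean space defined by finitely many polynomial equations, possibly none, whose gradients are independent at each of its points. The weights are treated as follows.

- The output weights $\mathbf a\in\mathbb R^m$ are free.
- Each $\mathbf w_j$ moves on a sphere $|\mathbf w_j|=\gamma_j>0$, and $\beta_j$ is not trained.
- For $\ell\ge2$, the entries of $U_\ell$ and $\mathbf b_\ell$ are polynomials in a parameter $p_\ell$. This parameter moves on a compact algebraic manifold, on which $U_\ell$ always has rank $m_\ell$.

For instance, $U_\ell$ may range over the matrices with orthonormal rows. It may also range over all matrices with singular values in a given compact interval of $(0,\infty)$. For that, write it in singular value form, making each singular value an affine function of a point on a circle.

Let $p:=(\mathbf w_1,\dots,\mathbf w_{m_1},p_2,\dots,p_L)$, let $P$ be the manifold of all such $p$, and let $\theta:=(\mathbf a,p)$. The rule is

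$$\theta'(t)=-\nabla E(\theta(t)), \tag{4}$$

where $\nabla$ is the usual gradient projected onto the tangent space of $\mathbb R^m\times P$. Since $\int|\theta'|^2dt\le E(\theta(0))-\inf E$, paths exist for all $t\ge0$.

With one hidden layer, this rule can be as close as we please to ordinary back-propagation. Append to $\mathbf x$ a coordinate that is always zero. The remaining coordinates of $\mathbf w_j$ then range over a ball of radius $\gamma_j$, and follow the usual negative gradient multiplied by $I-\mathbf w_j\mathbf w_j^T/\gamma_j^2$. As $\gamma_j\to\infty$ and $\beta_j\to0$, we recover back-propagation on the inputs $\mathbf x_i$, uniformly on bounded sets of weights.

Earlier guarantees for sigmoid-like units on general data are of a different kind. Du et al., and at width $n$ Nguyen and Mondelli, obtain rates, but from starting points that keep the features near their initial values. Chizat and Bach, and Petit, Poon and Peyré, pass to infinite width and assume that the path converges. Statements about almost every start are known for linear networks (Bah et al.), and for reaching nearly stationary points, which need not be solutions (Wang).

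Closest to our work is that of Liang, Sun and Srikant, who use rectified quadratic units and a regularizer with small generic coefficients. They show that the error is coercive and that its local minima classify correctly, but not that descent reaches one. The idea of distinguishing units by generic constants appears there and in Soudry and Carmon. The full-rank condition on upper layers comes from Gori and Tesi and from Nguyen and Hein.

## Failure Using Ordinary Back-propagation

Take one layer of tanh units, let every $\mathbf u_j:=(\mathbf w_j,\beta_j)$ move freely, and suppose $h'<0<h''$. We construct a training set satisfying (1) on which, at every width, an open set of starting points fails. The mechanism is due to Fukumizu and Amari; see also Ding, Li and Sun.

Fix $\mathbf u^*=(\mathbf w^*,\beta^*)$ with $\mathbf w^*\neq0$. On the half-space $z:=\mathbf u^*\cdot\mathbf v>0$, the functions $g(z)$, $g'(z)v_k$ and $g''(z)v_kv_l$ $(k\le l)$ of $\mathbf v$ are linearly independent. Indeed, suppose $cg+g'f_1+g''f_2=0$, with $f_1$ a linear form and $f_2$ a quadratic form. Going to infinity along rays gives first $c=0$ and then, since $g''=-2gg'$, that $f_2=f_1=0$. Hence there are points $\mathbf v_i$ in the half-space and numbers $\lambda_i\ne0$ such that $V(\mathbf u):=\sum_i\lambda_ig(\mathbf u\cdot\mathbf v_i)$ satisfies

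$$V(\mathbf u^*)=0,\qquad\nabla V(\mathbf u^*)=0,\qquad\nabla^2V(\mathbf u^*)=-I. \tag{5}$$

Label $\mathbf v_i$ with the sign of $\lambda_i$. The single unit $(a,\mathbf u)=(1,\mathbf u^*)$ has positive output on every $\mathbf v_i$, while $V(\mathbf u^*)=0$ forces some label to be negative. Give $\mathbf v_i$ the weight $\omega_i:=|\lambda_i/h'(s_i)|$ in (3). The unit is then a critical point, with positive definite Hessian form $\sum_i\omega_ih''(s_i)\dot s_i^2+|\dot{\mathbf u}|^2$.

Replace the $\omega_i$ by nearby rationals, realize these up to a common factor by repeating vectors, and move the copies slightly so that (1) holds. By the implicit function theorem there is still a nearby critical point $(a^*,\mathbf u^*)$, with $a^*>0$ and a negative score. With $\lambda_i:=-c_ih'(s_i)$, it has $V=0$, $\nabla V=0$ and $\nabla^2V$ negative definite.

Now take $m$ units, all with $\mathbf u_j=\mathbf u^*$, and with positive $a_j$ summing to $a^*$. These points form a manifold of critical points, with Hessian form

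$$\sum_ih''(s_i)\dot s_i^2-\sum_ja_j\,\dot{\mathbf u}_j^T\,\nabla^2V\,\dot{\mathbf u}_j. \tag{6}$$

This is positive except in directions tangent to that manifold, so the points are local minima. Local minima of analytic functions are stable under gradient descent (Absil and Kurdyka). Paths starting close enough therefore keep a negative score forever. Q.E.D.

The same points trap rule (4) when all $\gamma_j=|\mathbf w^*|$ and all $\beta_j=\beta^*$. A guarantee must therefore exclude some values of $(\gamma,\beta)$.

## Failure Using Too Few Units

Take any $n\ge2$ inputs satisfying (1), and one layer of $n-1$ tanh units. The numbers $|\rho_i|$ are distinct and non-zero, so the functions $s\mapsto\tanh(s\rho_i)$ are linearly independent, as their poles nearest the origin show. Hence for almost every $\beta$, all maximal minors of the matrix $(\tanh\beta_j\rho_i)$ are non-zero.

For small $\gamma$, the maximal minors of $(y^1_{ij})$ have the same signs throughout $P$. They provide a relation $\sum_i\lambda_i(p)\,\mathbf y^1_i=0$ in which the sign of each $\lambda_i$ is fixed. With these signs as labels, $\sum_i|\lambda_i|s_i=0$ at every $\theta$. So the task cannot be learned, for an open set of $(\gamma,\beta)$. Q.E.D.

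## Properties that Guarantee Learning with Hidden Units

Let $Y(p)$ be the $n\times m$ matrix whose rows are the top-layer activities $\mathbf y_i^L$. Three properties of the hidden layers will suffice.

1. $P$ is compact (i.e. no hidden unit can saturate without limit).

2. If $\lambda\in\mathbb R^n$ and $\alpha\in\mathbb R^m$ are non-zero, $Y(p)^T\lambda=0$, and $\lambda_i\,(Y(p)\alpha)_i=0$ for every $i$, then $\lambda^TY(\cdot)\alpha$ is not stationary at $p$ (i.e. top units that cancel one another still pass an error signal to the hidden weights).

3. $m\ge n$ (i.e. there is a unit for each training vector).

Property 1 holds by construction. In the next section we prove that property 2 holds for almost every $(\gamma,\beta)$. Together with the argument below, this gives our main result.

**Proposition 1** *Let the inputs satisfy (1), and let the network (2) have any depth and $m\ge n$. For almost every $(\gamma,\beta)\in(0,\infty)^{m_1}\times\mathbb R^{m_1}$ the following is true. For every labelling and every analytic well formed error function, the constrained descent (4) enters $W$ in finite time from almost every point of $\mathbb R^m\times P$.*

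Put $\phi_i:=-h'(s_i)$ and $\lambda_i:=c_i\phi_i$. Then

$$\nabla_{\mathbf a}E=-Y^T\lambda,\qquad\nabla_pE=-\nabla_p\big(\lambda^TY(p)\,\mathbf a\big), \tag{7}$$

with $\lambda$ held constant in the last expression. Call a path *stalled* if $\inf_t|\lambda(t)|>0$. A path that never enters $W$ is stalled, since on it $|\lambda|\ge\epsilon$. We show that a stalled path is bounded, that it converges to an unstable point, and that almost no path does so.

Fix a stalled path. For $s\le0$ we have $h(s)\ge h(0)+\epsilon|s|$. As $E$ decreases and $h$ is bounded below, the scores are bounded below along the path. Since $-h'$ is continuous and non-negative,

$$\text{each product }\phi_is_i\text{ is bounded below along the path.} \tag{8}$$

We claim there are $R_0,\xi>0$ such that $|\nabla E|\ge\xi$ wherever on the path $|\mathbf a|\ge R_0$. Otherwise there is a sequence of its points with $|\mathbf a|\to\infty$ and $\nabla E\to0$. By property 1 we may suppose that

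$$p\to p^*,\qquad\mathbf a/|\mathbf a|\to\alpha,\qquad\lambda/|\lambda|\to\mu. \tag{9}$$

Divide the equations (7) by $|\lambda|$ and $|\lambda||\mathbf a|$ respectively. In the limit, $Y(p^*)^T\mu=0$ and $\mu^TY(\cdot)\alpha$ is stationary at $p^*$. By (8),

$$\mu_i\,(Y(p^*)\alpha)_i=\lim\frac{\phi_is_i}{|\lambda||\mathbf a|}\ge0. \tag{10}$$

These numbers sum to $\mu^TY(p^*)\alpha=0$, so all of them vanish. This contradicts property 2 and proves the claim.

While $|\mathbf a|\ge R_0$, we therefore have $|\mathbf a'|\le|\nabla E|^2/\xi=-\xi^{-1}dE/dt$. Hence

$$|\mathbf a(t)|\le\max\{R_0,|\mathbf a(0)|\}+\big(E(\theta(0))-\inf E\big)/\xi. \tag{11}$$

A gradient path of an analytic function that stays in a compact set converges to a critical point (Łojasiewicz). At the limit $(\mathbf a,p)$ of our path, $\lambda\neq0$ and $Y^T\lambda=0$. So $Y$ has rank less than $n$, and by property 3 there is an $\alpha\ne0$ with $Y\alpha=0$.

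By property 2, there is a curve $p(\sigma)$ in $P$ with $p(0)=p$ along which $\lambda^T\dot Y\alpha\ne0$ at $\sigma=0$. Let $f(\tau,\sigma):=E(\mathbf a+\tau\alpha,p(\sigma))$. Because $Y\alpha=0$, at the origin

$$f_{\tau\tau}=0,\qquad f_{\tau\sigma}=-\lambda^T\dot Y\alpha\ne0. \tag{12}$$

Thus the Hessian of $E$ at the limit has a negative eigenvalue.

The last step is standard (Lee et al.). By the center-stable manifold theorem (Shub, Theorem III.7), each critical point with a negative Hessian eigenvalue has a neighborhood such that the points whose forward paths stay in it lie in a $C^1$ submanifold of positive codimension. Countably many of these neighborhoods cover all such critical points. So at some integer time a stalled path lies in one of countably many null sets. The flow over a fixed time is a local diffeomorphism, and hence stalled paths start in a null set. Q.E.D.

## The Error Signal in the Hidden Layers

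It remains to establish property 2. We prove a more general statement, which will also serve for multiple categories. Let $Q$ be an algebraic manifold. Let $C_\nu(q)$ be finitely many $n\times m$ matrices depending polynomially on $q\in Q$, and define the *read-outs*

$$S_\nu(q,p):=\langle C_\nu(q),Y(p)\rangle, \tag{13}$$

where the bracket is the entrywise inner product.

**Proposition 2** *Let the inputs satisfy (1). For almost every $(\gamma,\beta)$ the following is true. If real numbers $\mu_\nu$ satisfy $\mu_\nu S_\nu(q,p)=0$ for every $\nu$, and $\sum_\nu\mu_\nu S_\nu$ is stationary on $Q\times P$ at $(q,p)$, then $\sum_\nu\mu_\nu C_\nu(q)=0$.*

Property 2 is the case $Q=\mathbb R^m$, $q=\alpha$, $S_i=(Y\alpha)_i$ and $\mu=\lambda$, in which the conclusion reads $\lambda\alpha^T=0$.

Sard's theorem alone is not enough here, since each first-layer unit offers only two constants to vary. We gain further variations by using abstract derivations, which need not obey the rule for differentiating an exponential. The following result says how freely they can disobey it.

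**Theorem** (Ax, Theorem 3) *Let $\Delta$ be a set of derivations of a field of characteristic zero, with common kernel $F$. Suppose elements $z_1,\dots,z_r$ and non-zero elements $u_1,\dots,u_r$ satisfy $Du_b=u_bDz_b$ for all $D\in\Delta$, and that no non-trivial rational combination of the $z_b$ lies in $F$. Then $F(z_1,\dots,z_r,u_1,\dots,u_r)$ has transcendence degree at least $r+\operatorname{rank}(Dz_b)_{D,b}$ over $F$.*

Let $\Omega$ be an open ball, and $\mathbb K$ the field of quotients of real analytic functions on $\Omega$. From now on, all derivations vanish on $\mathbb R$. For a finite list $\mathbf z=(z_b)$ of analytic functions, define the *defects* of a derivation $D$ and the space of *relations* by

$$\delta_b(D):=\frac{D(e^{z_b})}{e^{z_b}}-Dz_b,\qquad\mathcal R:=\{\text{rational vectors }\mathbf k\text{ with }\mathbf k\cdot\mathbf z\text{ constant on }\Omega\}. \tag{14}$$

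The next lemma is implicit in Ax's work; we derive it from the statement above.

**Lemma** *If a vector $\mathbf f$ over $\mathbb K$ satisfies $\mathbf f\cdot\delta(D)=0$ for every derivation $D$ of $\mathbb K$, then $\mathbf f$ lies in the $\mathbb K$-span of $\mathcal R$.*

For an integer vector $\mathbf k\in\mathcal R$, both $\mathbf k\cdot\mathbf z$ and $\prod_b(e^{z_b})^{k_b}$ are constant, so $\mathbf k\cdot\delta(D)=0$. Order the list so that $z_1,\dots,z_r$ is a maximal sublist rationally independent modulo constants. By subtracting $\mathbb K$-multiples of relations, we may assume that $f_b=0$ for $b>r$. We must show that $\mathbf f=0$.

Let $\mathbb L$ be generated over $\mathbb R$ by $z_b$ and $e^{z_b}$ for $b\le r$, and let $T$ be its transcendence degree. The derivations of $\mathbb L$ form a $T$-dimensional space over $\mathbb L$. Let $\Delta$ be the subspace defined by the linear equations $\delta_1=\dots=\delta_r=0$.

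A derivation from $\mathbb L$ into $\mathbb K$ is determined by its values on a transcendence basis. One that satisfies these same equations is therefore a $\mathbb K$-combination of members of $\Delta$. This applies to the ordinary partial derivatives on $\Omega$, so the common kernel of $\Delta$ is $\mathbb R$. A member of $\Delta$ that kills $z_1,\dots,z_r$ is zero, so $\operatorname{rank}(Dz_b)=\dim\Delta$.

Ax's theorem now gives $T\ge r+\dim\Delta$. Hence $\delta_1,\dots,\delta_r$ are linearly independent functionals. For each $b\le r$, choose a derivation of $\mathbb L$ on which $\delta_b$ is one and the other $r-1$ vanish. In characteristic zero it extends to $\mathbb K$, and it gives $f_b=0$. Q.E.D.

We now prove proposition 2 by contradiction. Put $C:=\sum_\nu\mu_\nu C_\nu(q)$. Once Lagrange multipliers are introduced, the constraints and the hypotheses are finitely many analytic equations in $\gamma,\beta,q,p,\mu$ and the multipliers. Their solutions with $C\neq0$ form a countable union of analytic manifolds, as does any semianalytic set (Bierstone and Milman).

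Suppose the projection of this set to $(\gamma,\beta)$ is not null. By Sard's theorem, the projection is a submersion at some point of one of those manifolds. We then have a solution with $C\ne0$ depending analytically on $(\gamma,\beta)$ in a ball $\Omega$. All quantities in the network become elements of $\mathbb K$. We take for $\mathbf z$ the list of all the $z^\ell_{ij}$.

Writing $C_i$ for the $i$-th row of $C$ and $\circ$ for the entrywise product, define the back-propagated signals

$$M_i^L:=g'(\mathbf z_i^L)\circ C_i,\qquad M_i^{\ell-1}:=g'(\mathbf z_i^{\ell-1})\circ U_\ell^TM_i^\ell. \tag{15}$$

Since $g'>0$ and each $U_\ell^T$ is injective, $M^1\ne0$. For any derivation $D$ of $\mathbb K$, put

$$A_\ell:=\sum_iM_i^\ell\cdot D\mathbf z_i^\ell,\qquad B_\ell:=\sum_iM_i^\ell\cdot\delta_i^\ell(D). \tag{16}$$

Derivations obey the chain rule for rational functions, and $g(s)=R(e^s)$, so

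$$D\mathbf y_i^\ell=g'(\mathbf z_i^\ell)\circ\big(D\mathbf z_i^\ell+\delta_i^\ell(D)\big). \tag{17}$$

Applying $D$ to the polynomial constraints shows that $Dq$ and $Dp_\ell$ are orthogonal to the gradients of those constraints. The Lagrange conditions therefore give

$$\sum_\nu\mu_\nu\langle DC_\nu,Y\rangle=0,\qquad\sum_iM_i^\ell\cdot\big((DU_\ell)\mathbf y_i^{\ell-1}+D\mathbf b_\ell\big)=0\quad(\ell\ge2). \tag{18}$$

As $\mathbb K$ is a field, for each $\nu$ either $\mu_\nu=0$ or $S_\nu=0$. So $\sum_\nu\mu_\nu DS_\nu=0$, which by (18) means $\langle C,DY\rangle=0$. From this and (15)–(18) we obtain

$$A_L+B_L=0,\qquad A_\ell=A_{\ell-1}+B_{\ell-1}\quad(\ell\ge2). \tag{19}$$

In the first layer, the Lagrange condition reads $\sum_iM^1_{ij}\mathbf x_i=\kappa_j\mathbf w_j$, and the constraint gives $\mathbf w_j\cdot D\mathbf w_j=\gamma_jD\gamma_j$. Hence

$$A_1=\sum_j\kappa_j\gamma_j\,D\gamma_j+\sum_j\Big(\sum_iM^1_{ij}\rho_i\Big)D\beta_j. \tag{20}$$

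The derivations $\partial/\partial\gamma_j$ and $\partial/\partial\beta_j$ have no defects, so for them (19) gives $A_1=0$. All the coefficients in (20) therefore vanish. In particular,

$$\sum_iM^1_{ij}\,\mathbf x_i=0\quad\text{for every }j, \tag{21}$$

and $A_1=0$ for *every* derivation. Equations (19) become

$$A_\ell=B_1+\dots+B_{\ell-1},\qquad B_1+\dots+B_L=0. \tag{22}$$

We next remove the layers one at a time. Suppose that for some $k\ge2$ there are positive integers $\pi_1,\dots,\pi_k$ with $\sum_{\ell\le k}\pi_\ell B_\ell=0$ for all $D$. By (22) this is so for $k=L$. The lemma places $(\pi_1M^1,\dots,\pi_kM^k,0,\dots,0)$ in the span of $\mathcal R$. Every relation is orthogonal to $D\mathbf z$, so for all $D$,

$$0=\sum_{\ell\le k}\pi_\ell A_\ell=\sum_{\ell\le k-1}(\pi_{\ell+1}+\dots+\pi_k)B_\ell. \tag{23}$$

This is the same statement for $k-1$. Descending to $k=1$, we find that $B_1=0$ for all $D$. By the lemma once more,

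$$(M^1,0,\dots,0)\ \text{ lies in the span of }\mathcal R. \tag{24}$$

Conditions (21) and (24) form a homogeneous linear system with coefficients in $\Bbbk$. It has the non-zero solution $M^1$ over $\mathbb K$, so it has a non-zero solution $M^*$ over $\Bbbk$. By (21),

$$\sum_{i,j}M^*_{ij}z^1_{ij}=\sum_j\beta_j\sum_iM^*_{ij}\rho_i, \tag{25}$$

and by (24) this function is constant on $\Omega$. The $\beta_j$ are coordinates on $\Omega$, so $\sum_iM^*_{ij}\rho_i=0$ for every $j$. Then (1) forces $M^*=0$, a contradiction. This proves proposition 2, and with it proposition 1. Q.E.D.

## Zero Error, Narrow Layers and Finite Steps

The proof of proposition 1 shows that $\inf_t|\lambda(t)|=0$ on almost every path. Since $E$ decreases, it follows under the same hypotheses that the entropy error tends to zero. The same is true of the squared error $\frac12\sum_i(b_i-s_i)^2$, with arbitrary real targets $b_i$. Indeed, the analysis of stalled paths used only analyticity, a lower bound on $E$, and (8). For the squared error, (8) holds because the scores stay bounded.

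Property 3 was used only to find a dependence among the columns of $Y$. So for almost every $(\gamma,\beta)$ something remains when $m<n$. *Every* path either enters $W$ or converges to finite weights. Apart from a null set of starts, a path that fails ends with its $m$ top units linearly independent on the training set. In this sense the network settles for a compromise only when no top unit is redundant.

Because $W$ is open and is entered in finite time, each successful start remains successful when (4) is replaced by small enough projected gradient steps. How small depends on the start, and we have no bound on the time. There can be none that is uniform in $(\gamma,\beta)$: as the rule approaches ordinary back-propagation, it lingers ever longer in the trap constructed above.

## More Than Two Categories

Now let $\mathbf v_i$ belong to category $c(i)\in\{1,\dots,N\}$, and let $N\ge2$ output units share the hidden layers. We take the output vector to be

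$$\mathbf o_i:=(1+\tau^2)\,O\,\mathbf y_i^L, \tag{26}$$

where $\tau\in\mathbb R$ and $O$ is an $N\times m$ matrix with orthonormal rows. Both are trained. Following Wittner and Denker, we measure error by differences of outputs:

$$E:=\sum_i\sum_{k\ne c(i)}h(s_{ik}),\qquad s_{ik}:=o_{i,c(i)}-o_{ik}. \tag{27}$$

Again $W$ is the set on which every score is positive.

**Proposition 3** *Let the inputs satisfy (1), let $m\ge n+N$, and let $h$ be analytic and well formed. For almost every $(\gamma,\beta)$, constrained descent on (27) in the variables $(\tau,O,p)$ enters $W$ in finite time from almost every starting point.*

Put $\phi_{ik}:=-h'(s_{ik})$. Let $\Lambda(\phi)$ be the $n\times N$ matrix with rows $\sum_{k\ne c(i)}\phi_{ik}(\mathbf e_{c(i)}-\mathbf e_k)$. It is minus the gradient of $E$ with respect to the outputs, and it vanishes only if $\phi=0$. A path that avoids $W$ has $|\phi|\ge\epsilon$ and satisfies (8). As before, it is enough to show that the path is bounded and that the Hessian at its limit has a negative eigenvalue.

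Write $s_{ik}=(1+\tau^2)S_{ik}(O,p)$; the $S_{ik}$ are read-outs. Suppose that $|\tau|\to\infty$ and $\nabla E\to0$ along a sequence of points on the path. Pass to limits of $O$ and $p$, and let $\phi/|\phi|\to\mu$. The gradient in $(O,p)$ shows that $\sum\mu_{ik}S_{ik}$ is stationary, and the derivative in $\tau$ shows that it vanishes. By (8) each term is non-negative, so each is zero. Proposition 2 then gives $\Lambda(\mu)O=0$, which is impossible because $\mu\ne0$ and the rows of $O$ are independent. So $\tau$ is bounded as in (11), and the path converges.

At the limit $\Lambda\ne0$, and stationarity in $O$ and $\tau$ gives a symmetric matrix $K$ with

$$\Lambda^TY=KO,\qquad\tau\operatorname{tr}K=0. \tag{28}$$

The first equation makes the $n+N$ rows of $Y$ and $O$ dependent. Hence there is a unit vector $\alpha$ with $Y\alpha=0$ and $O\alpha=0$. For any unit vector $\mathbf u\in\mathbb R^N$, the matrices

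$$O(\sigma):=O+(\cos\sigma-1)\,\mathbf u\mathbf u^TO+(\sin\sigma)\,\mathbf u\alpha^T \tag{29}$$

have orthonormal rows. Along this curve the outputs do not change to first order, and $E_{\sigma\sigma}=(1+\tau^2)\,\mathbf u^TK\mathbf u$ at $\sigma=0$.

If $K$ has a negative eigenvalue, we are done. If $K$ is positive semidefinite and non-zero, then $\tau=0$ and $E_{\tau\tau}=-2\operatorname{tr}K<0$. Finally, if $K=0$, choose $\mathbf u$ with $\lambda:=\Lambda\mathbf u\ne0$. Then $Y^T\lambda=0$ and $E_{\sigma\sigma}=0$. The mixed derivative in $\sigma$ and a direction in $P$ is $-(1+\tau^2)\lambda^T\dot Y\alpha$, which by property 2 is non-zero for some direction. The Hessian is therefore indefinite. Q.E.D.
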